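# A SHARP OCCAM'S RAZOR FOR PAC LEARNING UNDER HELPFUL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Gilleron proved that a concept class with an Occam algorithm is PAC learnable under helpful distributions, with a converse for classes strongly closed under exception. We show that their hypothesis can be almost entirely dropped. For every $k$, every polynomially evaluable class over $\{0,1\}^n$ has a polynomial-time teacher and an efficient proper learner which succeed as soon as each useful example of the target $c$ has probability at least $(1+|c|^{-k})2^{-n}$. When all helpful distributions are allowed, a class is learnable if and only if, for some teacher, a concept can be fitted to an almost complete truth table in time polynomial in $2^n$ and $|c|$. This is also equivalent to the existence of a randomized Occam algorithm, with no closure assumption. The inverse polynomial margin is optimal unless NP = RP. The size of the teaching sets is optimal up to a factor polynomial in $n$ and $\log|c|$ under the randomized exponential time hypothesis.

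**Mathematics Subject Classification.** 68Q32, 68Q17, 94B35.

*Keywords and phrases:* PAC learning, teaching model, Occam's razor, collusion, list decoding.

## Introduction

A learner in Valiant's model [21] has to cope with every distribution, and this puts many classes out of reach. Denis and Gilleron [7] introduced a model in which the source of examples is more cooperative. A teacher attaches polynomially many useful examples to each target $c$, and the learner may take time polynomial in $1/D_{\min}(c)$, where $D_{\min}(c)$ is the least probability of a useful example. The distribution is otherwise arbitrary. In particular, it may hide the useful examples among a far larger number of equally likely ones.

The main theorem of [7] is an analogue of the Occam's razor theorem [3]: a class is learnable if a short consistent hypothesis can be found in polynomial time from every sample containing the useful examples. A converse in the manner of Board and Pitt [4] is proved for classes strongly closed under exception. An Occam algorithm must then be designed for each class, and this is done in [7] for decision lists. We know of no later improvement of these two theorems.

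We prove an Occam's razor theorem with no hypothesis on the class. For every class there is a teacher such that a consistent hypothesis *no longer than the target* is found in polynomial time, provided the useful examples have frequency at least $(1+|c|^{-k})2^{-n}$. This is barely more than their weight under the uniform distribution. The teacher may even be confined to an arbitrary set $P$ of instances, unknown to the learner. The weight $2^{-n}$ is then replaced by the uniform weight on $P$.

What remains is the case of samples covering almost all of $\{0,1\}^n$, and this leads to a characterization. In the theorem of Denis and Gilleron, the Occam algorithm can be replaced by an algorithm which works only on almost complete truth tables, takes time exponential in $n$, and obeys no succinctness condition. This weaker hypothesis is also necessary. It follows that formulas, branching programs and circuits are learnable, and that the converse of the Occam's razor theorem holds for every class. As in the definition of learnability in [7], we are free to choose the teacher, and these results use that freedom.

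Our teacher encodes the target in its examples. This possibility, called collusion, has long been recognized [8,16]. Denis and Gilleron note that it is easy for examples of unbounded length, and leave open how far their model prevents it for examples of fixed length. Later theories of collusion-free teaching [13,22] mainly measure the size of teaching sets. The closest result we know is due to Medvedev *et al.* [14, Sect. 3], who learn all polynomial-size circuits from a training distribution that encodes the target. There the helper chooses the whole training distribution. Here an adversary chooses it after seeing the teaching set, and can plant the encodings of other concepts.

The tools that defeat this adversary come from coding theory. Viewing extractors as codes is due to Ta-Shma and Zuckerman [20]. Recovering a short list of words from a superset of an encoding is studied in group testing, with extractors by Cheraghchi [5], and with recursion and Parvaresh–Vardy codes [17] by Ngo, Porat and Rudra [15]. We use both the extractors and the algebraic argument of Guruswami, Umans and Vadhan [10]. Our coding lemma combines these ideas so that the encoding lies in a set unknown to the decoder, and survives in any superset slightly smaller than that set.

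Section 1 recalls the model. The two main theorems are stated in Section 2 and applied in Section 3. Lower bounds are proved in Section 4. The appendices contain the proofs of the results of Section 2.

## 1. PAC LEARNING UNDER HELPFUL DISTRIBUTIONS

### 1.1. Notations and preliminary definitions

We follow [7]. Let $X_n=\{0,1\}^n$. A *concept* over $X_n$ is a binary string $c$ representing a boolean function on $X_n$. Its length is $|c|$, and we assume $|c|\ge\max(n,2)$. A *concept class* $C$ is a set of concepts with a polynomial-time evaluation algorithm. Given $x\in X_n$ and a string $c$, this algorithm returns $c(x)$ if $c$ is a concept of $C$ over $X_n$, and reports an error otherwise.

An *example* of $c$ is a pair $(x,c(x))$, and $x$ is its *instance*. A *sample* is a nonempty finite multiset of examples. We write $\#S$ for the cardinality of $S$, counted with multiplicity. For a distribution $D$ on $X_n$, we put $error(h)=D(\{x\mid h(x)\ne c(x)\})$. The symbol $\log$ denotes the logarithm in base 2.

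### 1.2. Definition of the model

A *teacher* $\mathcal T$ assigns to each $c\in C$ a set $\mathcal T(c)$ of examples of $c$, called *useful*, with $\#\mathcal T(c)\le|c|^r$ for a constant $r$. Let $D_{\min}(c)$ be the least probability under $D$ of a useful example, and $f_{\min}(S,c)$ the least relative frequency of a useful example in $S$. Both equal 1 if $\mathcal T(c)$ is empty. The distribution $D$ is *helpful* if $D_{\min}(c)>0$.

**Definition 1.1** ([7]). The class $C$ is *learnable under helpful distributions* if there are a teacher and an algorithm $\mathcal A$ with the following property. Let $\epsilon,\delta\in(0,1]$, let $c\in C$ with $|c|\le l$, and let $D$ be helpful. When $\mathcal A$ is given $\epsilon,\delta,l$ and independent examples of $c$ drawn from $D$, each of the following events has probability at least $1-\delta$:

- $\mathcal A$ outputs some $h\in C$ with $error(h)\le\epsilon$;
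- $\mathcal A$ stops within time polynomial in $1/\epsilon$, $1/\delta$, $l$ and $1/D_{\min}(c)$.

This is called learnability "in usually polynomial time" in [7], and it is the conclusion of the main theorem there. Note that the hypothesis must belong to $C$.

We also consider teachers whose choice of examples is restricted.

**Definition 1.2.** A *pool* assigns to each concept $c$ over $X_n$ a nonempty set $P(c)\subseteq X_n$. A teacher is *within* $P$ if the instances of $\mathcal T(c)$ lie in $P(c)$ for every $c$. The *full pool* is given by $P(c)=X_n$.

## 2. OCCAM'S RAZOR THEOREM

**Definition 2.1** ([7]). An *Occam algorithm* for $C,\mathcal T$ takes a sample $S\supseteq\mathcal T(c)$ of a concept $c\in C$. In time polynomial in $|c|$ and $\#S$, it outputs a concept $c'\in C$ consistent with $S$ such that
$$|c'|\le a\,\bigl(|c|/f_{\min}(S,c)\bigr)^b(\#S)^\alpha ,$$
where $a,b\ge0$ and $0\le\alpha<1$ are constants. A *randomized* Occam algorithm also receives $\delta$, may take time polynomial in $\log(2/\delta)$ as well, and meets these requirements with probability at least $1-\delta$.

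Theorem 2.2 of [7] states that a class with an Occam algorithm is learnable. For fixed $\delta$, its proof uses of the order of $((l/D_{\min}(c))^b/\epsilon)^{1/(1-\alpha)}$ examples to ensure generalization. Our first theorem assumes nothing about the class.

**Theorem 2.2.** *Let $C$ be any concept class and let $k\ge0$ be an integer. There are a deterministic algorithm $\mathcal B$ and a learning algorithm $\mathcal A$ such that, for every pool $P$, some teacher $\mathcal T$ within $P$ has the following properties for all $c\in C$.*

*(i) If $S$ is a sample of $c$ with $f_{\min}(S,c)\ge(1+|c|^{-k})/\#P(c)$, then $\mathcal B$ outputs, in time polynomial in $|c|$ and $\#S$, a concept $c'\in C$ consistent with $S$ such that $|c'|\le|c|$.*

*(ii) Suppose that $|c|\le l$ and $D_{\min}(c)\ge(1+\theta)/\#P(c)$, where $|c|^{-k}\le\theta\le1$. With probability at least $1-\delta$, the algorithm $\mathcal A(\epsilon,\delta,l)$ outputs $h\in C$ with $|h|\le l$ and $error(h)\le\epsilon$, takes time polynomial in $l$, $1/\epsilon$, $\log(2/\delta)$ and $1/D_{\min}(c)$, and uses*
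$$O\left(\frac{1}{\theta^2D_{\min}(c)}\log\frac l\delta+\frac1\epsilon\log\frac{l}{\delta D_{\min}(c)}\right)$$
*examples.*

*(iii) For the full pool, $\mathcal T$ is computable in polynomial time and $\#\mathcal T(c)\le3|c|^{k+1}(2n)^\kappa$, where $\kappa$ is an absolute constant.*

The algorithms are not given $P$, $\theta$ or $D_{\min}(c)$. In (ii), the factor multiplying $1/\epsilon$ is only logarithmic in the size of the target. That size is paid for once, in the first term, since $1/D_{\min}(c)\ge\#\mathcal T(c)$.

The proof is in Appendix B. Like the algorithm for decision lists in [7], it looks at the most frequent instances of the sample. It extracts from them a short list of concepts containing the target, by means of the next lemma, which is proved in Appendix A.

**Lemma 2.3** (Coding lemma). *There are a constant $\kappa$ and a deterministic algorithm $List$ with the following properties. On positive integers $n,s,\rho$ and a nonempty set $B\subseteq X_n$, it outputs a set of words of length $s$, in time polynomial in $n,s,\rho$ and $\#B$. For every $w\in\{0,1\}^s$ and every nonempty $P\subseteq X_n$, there is a nonempty $W\subseteq P$ with $\#W\le s(2n\rho)^\kappa$ such that, for all $B\subseteq X_n$,*
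$$W\subseteq B\ \text{ and }\ (1+1/\rho)\,\#B\le\#P\quad\Longrightarrow\quad w\in List(n,s,\rho,B).$$
*If $P=X_n$, such a set $W$ with $\#W\le s\rho(2n)^\kappa$ can be computed in time polynomial in $n,s,\rho$.*

For the full pool, the lemma leaves out only the sets $B$ which contain almost every instance. This suggests the following definition.

**Definition 2.4.** A *$k$-table* of a concept $c$ over $X_n$ is a sample $S$ of $c$, without repetitions, such that $\#S\ge(1-|c|^{-k})2^n$. A *table algorithm* for $C,\mathcal T$ is a randomized algorithm for which there are an integer $k\ge0$ and a polynomial $p$ with the following property. Given a $k$-table $S\supseteq\mathcal T(c)$ of a concept $c\in C$, it outputs with probability at least $1/2$, within $p(2^n,|c|)$ steps, a concept of $C$ consistent with $S$.

Every Occam algorithm is a table algorithm. Our second theorem shows that this much weaker notion is exactly what learnability requires.

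**Theorem 2.5.** *For every concept class $C$, the following are equivalent:*

*(a) $C$ is learnable under helpful distributions;*

*(b) $C$ has a table algorithm for some teacher;*

*(c) $C$ has a randomized Occam algorithm with $\alpha=0$ for some teacher;*

*(d) $C$ has a randomized Occam algorithm for some teacher.*

*If the table algorithm in (b) is deterministic, the Occam algorithm in (c) can be taken deterministic. If the teacher in (b) is computable in polynomial time, the teachers in (a) and (c) can be taken so too.*

The proof is in Appendix C. The implication (b) ⇒ (a) improves the Occam's razor theorem of [7]. The implication (a) ⇒ (c) removes from its converse [7, Theorem 2.4] both the closure assumption and the factor $(\#S)^\alpha$. Each of these two implications enlarges the teaching sets by polynomially many examples.

## 3. LEARNING CIRCUITS AND OTHER CLASSES

**Corollary 3.1.** *In each of the following cases, $C$ has a deterministic Occam algorithm with $\alpha=0$ and is learnable under helpful distributions, for a polynomial-time teacher:*

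*(i) from the truth table of any boolean function on $X_n$, a concept of $C$ representing it can be computed in time $2^{O(n)}$;*

*(ii) the concepts of $C$ over $X_n$ have length $O(n)$.*

*Proof.* By Theorem 2.5, it suffices to give a deterministic table algorithm for the empty teacher. In case (i), fill the missing entries with zeros and represent the resulting function. In case (ii), try all strings of length $O(n)$. □

Case (i) covers DNF, CNF, decision lists and decision trees, which are treated in [7]. It also covers boolean formulas, branching programs, threshold circuits of any fixed depth at least two, and general circuits. Under cryptographic assumptions, formulas and circuits are not learnable even with membership queries [1], so the simulation of membership and equivalence queries in [7, Corollary 4.6] does not reach them. Case (ii) covers 3-term DNF, with each term written on $2n$ bits. This class is not properly PAC learnable unless NP = RP [18].

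Any concept can be converted in polynomial time into an equivalent circuit, by unrolling the evaluation algorithm. Hence *every* class is learnable under all helpful distributions if circuits are accepted as hypotheses.

Pools allow us to restrict the kind of examples which the teacher uses.

**Corollary 3.2.** *Suppose that, given $A\subseteq X_n$, a concept of $C$ whose set of positive instances is $A$ can be computed in time polynomial in $n$ and $\#A$. Then $C$ is learnable under helpful distributions with a teacher whose examples are all positive.*

*Proof.* Apply Theorem 2.2 with $k=0$, taking for $P(c)$ the set of positive instances of $c$. If there are none, choose $P(c)$ arbitrarily and replace $\mathcal T(c)$ by the empty set.

Given $S\supseteq\mathcal T(c)$, compute a concept $h$ whose positive instances are those of $S$. Run $\mathcal B$ for the time allowed for a target of length $|h|$. Return its output if this is a consistent concept shorter than $h$, and return $h$ otherwise.

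If $c$ has at least $2/f_{\min}(S,c)$ positive instances, then either $|h|<|c|$ or $\mathcal B$ has enough time to succeed, so the result has length at most $|c|$. Otherwise $S$ has fewer than $2/f_{\min}(S,c)$ distinct positive instances, and $|h|$ is polynomial in $n/f_{\min}(S,c)$. This is therefore an Occam algorithm, and [7, Theorem 2.2] applies with the same teacher. □

All the classes listed under case (i) satisfy this hypothesis, since $A$ has a decision tree with at most $n\,\#A+1$ leaves. The teacher of Corollary 3.2 is not claimed to run in polynomial time.

## 4. LOWER BOUNDS

A single class shows the limits of Theorem 2.2. It uses the standard device of placing an NP witness in the representation.

Fix a prefix-free, efficiently decodable encoding of 3-CNF formulas, in which a formula with $M\ge2$ clauses and no unused variable takes $O(M\log M)$ bits. Identify $X_n$ with $\{0,\dots,2^n-1\}$. The concepts of $C_{\rm SAT}$ over $X_n$ are the strings $c=1^n0\varphi\sigma$, where $\varphi$ is a formula with $|\varphi|\le2^n$ and $\sigma$ is an assignment satisfying it. On $H=\{0,\dots,|\varphi|-1\}$ the values of $c$ are the bits of $\varphi$, and elsewhere they are 0.

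Examples of $c$ can be labelled from $\varphi$ alone. Since the encoding is prefix-free, any concept which agrees with $c$ on $H$ contains an assignment satisfying $\varphi$.

**Theorem 4.1.** *Let $k\ge0$ be an integer and $\mathcal T$ a teacher for $C_{\rm SAT}$. Suppose that $\mathcal A$ meets the requirements of Definition 1.1 whenever $D_{\min}(c)\ge(1+|c|^{-k})2^{-n}$.*

*(i) If $\#\mathcal T(c)=O(|c|^k\log|c|)$, then NP = RP.*

*(ii) If $\#\mathcal T(c)=o(|c|^{k+1}/\log|c|)$, then for every $\gamma>0$, satisfiability of 3-CNF formulas with $M$ clauses is decidable in randomized time $O(2^{\gamma M})$.*

*(iii) If, under these distributions, $\mathcal A$ uses with probability at least $1-\delta$ at most $q(l,1/\epsilon,1/\delta)\,D_{\min}(c)^{-\beta}$ examples, for a polynomial $q$ and a constant $0\le\beta<1$, then NP = RP.*

*In (i) and (ii), it suffices that the bound holds for the concepts with $8|c|^\lambda\le2^n\le16|c|^\lambda$, for some integer $\lambda>k$.*

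*Proof.* Let $\varphi$ be a sufficiently long formula with $\nu$ variables. If it is satisfiable, the corresponding concepts over $X_n$ have length $s=n+1+|\varphi|+\nu$. Our procedures accept only after checking a satisfying assignment. We may therefore assume that $\varphi$ is satisfiable, and fix a corresponding concept $c$ once $n$ is chosen. Let $t=\#\mathcal T(c)$. Uniform choices are implemented by rejection sampling.

For (i) and (ii), take the least $n$ with $2^n\ge8s^\lambda$. Then $2^n\le16s^\lambda$, $s=O(|\varphi|)$ and $t\le s^{k+1}$, so that $\#H+t\le2^n/4$. Put $\eta=s^{-k}$ and $g=\lceil2^n\eta/(1+\eta)\rceil$. We have $g\le2^{n-1}$ and $g\le2\eta2^n$.

A *trial* chooses a uniformly random set $E\subseteq X_n\setminus H$ of size $g$, and lets $D$ be uniform on $X_n\setminus E$. It then runs $\mathcal A(2^{-n-1},1/4,s)$ on examples from $D$, for the time allowed when $1/D_{\min}(c)\le2^n$. This time is polynomial in $s$.

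Considering the useful instances one at a time, we see that $E$ misses all of them with probability at least
$$\left(1-\frac{4g}{3\cdot2^n}\right)^t\ge\exp(-6\eta t),$$
because $1-x\ge\exp(-2x)$ on $[0,2/3]$. In that case $D_{\min}(c)\ge1/(2^n-g)\ge(1+\eta)2^{-n}$. With probability at least $1/2$, the algorithm then stops in time with a hypothesis of error less than $2^{-n}$, which must agree with $c$ on $H$.

Thus $O(\exp(6\eta t))$ trials find a satisfying assignment with probability at least $1/2$. In case (i), $\eta t=O(\log s)$. In case (ii), $\eta t=o(s/\log s)=o(M)$.

For (iii), take $n=|\varphi|$, $\epsilon=1/(4n)$ and $\delta=1/16$. Then $s=O(n)$ and $t\le s^r$. We may assume $q\ge1$. Put $\mu=s^{-K}$, where the integer constant $K$ is so large that $s^r\mu^{1-\beta}q(s,4n,16)\le1/4$. Let $D$ return a uniform useful instance with probability $t\mu\le1/4$, and a uniform element of $H$ otherwise. Then $D_{\min}(c)\ge\mu\ge2\cdot2^{-n}$, and each element of $H$ has weight greater than $\epsilon$.

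With probability at least $13/16$, the run $\mathcal A(\epsilon,\delta,s)$ takes time polynomial in $s$, uses at most $Q=q(s,4n,16)\mu^{-\beta}$ examples, and outputs a concept agreeing with $c$ on $H$. The first $\lfloor Q\rfloor$ examples can be coupled with uniform examples from $H$ so that they differ with probability at most $Qt\mu\le1/4$. Running $\mathcal A$ on uniform examples from $H$ therefore finds a satisfying assignment in polynomial time with probability greater than $1/2$. □

Suppose that NP ≠ RP. By (i), every teacher for $C_{\rm SAT}$ fails for some $k$. So the margin $|c|^{-k}$ in Theorem 2.2 cannot be replaced by $|c|^{-\omega(1)}$, and $C_{\rm SAT}$ does not satisfy the conditions of Theorem 2.5. By (iii), the exponent of $1/D_{\min}(c)$ in our sample size cannot be lowered.

The conclusion of (ii) contradicts the randomized exponential time hypothesis, whose formulations in terms of variables and of clauses are equivalent [12]. On the concepts used there, $n=O(\log|c|)$. The size $|c|^{k+1}(\log|c|)^{O(1)}$ given by Theorem 2.2(iii) is then optimal up to a polylogarithmic factor.

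## 5. CONCLUSION

Under helpful distributions, finding a short consistent hypothesis is no obstacle once the useful examples are slightly more likely than under the uniform distribution. The only remaining obstacle is to represent an almost complete truth table within the class.

This answers the question on collusion raised in [7]. The model does not prevent the teacher from transmitting the whole target, even with examples of fixed length and an adversarial distribution. Confining the teacher to a prescribed set of instances only moves the threshold to the uniform weight on that set.

We claim no such result for a teacher fixed in advance, since the empty teacher gives back Valiant's model. We have not determined the best dependence on $n$ of the size of the teaching sets. It would also be interesting to know whether natural classes outside Corollary 3.1, such as intersections of two halfspaces, have table algorithms.

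## APPENDIX A. PROOF OF THE CODING LEMMA

A word $x=x_0\cdots x_{m-1}$ is identified with the polynomial $\sum x_iY^i\in\mathbb F_2[Y]$, and words are ordered by the value of $\sum x_i2^i$. For an element $a$ of a field of characteristic 2, we write $x(a)$ for the value of this polynomial at $a$, and $A(a)=\{x(a)\mid x\in A\}$.

An irreducible polynomial $E_m\in\mathbb F_2[Y]$ of degree $m$ can be computed deterministically in time polynomial in $m$ [19]. This identifies $\{0,1\}^m$ with $\mathbb F_{2^m}=\mathbb F_2[Y]/(E_m)$. The roots in $\mathbb F_{2^m}$ of a nonzero polynomial can be found deterministically in time polynomial in $m$ and the degree [2]. We also use the following case of [10, Theorem 1.5].

**Theorem A.1** ([10]). *Let $L\ge2m\ge2$ and $0<\gamma<1$. There is a function $Ext:\{0,1\}^L\times\{0,1\}^d\to\{0,1\}^m$, with $d=O(\log(L/\gamma))$, computable in time polynomial in $L$ and $1/\gamma$, with the following property. If $u$ is uniform on a set of at least $2^{2m}$ words, and $y$ is uniform and independent of $u$, then $Ext(u,y)$ is within statistical distance $\gamma$ of the uniform distribution.*

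For $A\subseteq\{0,1\}^m$, let $\pi_m(u,A)$ be the fraction of the $y$ such that $Ext(u,y)\in A$. Then
$$\#\{u\mid\pi_m(u,A)>\#A/2^m+\gamma\}<2^{2m},\tag{1}$$
since otherwise the uniform distribution on these words would contradict the theorem.

Given $n$ and $\rho$, put
$$\eta=1/\rho,\qquad e=\lceil\log(2n\rho)\rceil,\qquad\gamma=\eta\,2^{-e-3},\qquad K=4(n+e).$$

The first lemma lets the teacher mark one word using instances of $P$. Hashing makes knowledge of $P$ unnecessary for the decoder, much as in steganography [11].

**Lemma A.2.** *Let $L\ge K$. To each nonempty $B\subseteq X_n$ with $(1+\eta)\#B\le2^n$ corresponds a test on words $u\in\{0,1\}^L$, computable in time polynomial in $L,\rho$ and $\#B$, such that:*

*(i) fewer than $\min\{2^K,(16n\rho\,\#B)^4\}$ words pass the test;*

*(ii) for every $u$ and every nonempty $P\subseteq X_n$, there is a nonempty set $I(u)\subseteq P$, of size polynomial in $L$ and $\rho$, such that $u$ passes the test whenever $I(u)\subseteq B$ and $(1+\eta)\#B\le\#P$.*

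*If $P=X_n$, the set $I(u)$ is computable in time polynomial in $L$ and $\rho$.*

*Proof.* Given $B$, let $j$ be the least integer with $2^j\ge(1+\eta)\#B$, and put $m=j+e$. Then $1\le j\le n$ and $2^m<16n\rho\,\#B$. The word $u$ passes the test if there are $a,b\in\mathbb F_{2^m}$ such that
$$\pi_m(u,B(a)+b)>\#B/2^m+\gamma.$$
All pairs $(a,b)$ and all $y$ can be tried within the stated time. Since $B(a)+b$ has at most $\#B$ elements, (1) shows that fewer than $2^{2m}$ words pass for each pair. So fewer than $2^{4m}$ words pass in all, which proves (i).

To define $I(u)$, we treat every $j\in\{1,\dots,n\}$, with $m=j+e$. Let $P_j$ consist of the first $N_j=\min(2^j,\#P)$ elements of $P$. Two distinct words of $X_n$ take the same value at fewer than $n$ points. Hence, for uniform $a\in\mathbb F_{2^m}$, the expected number of pairs in $P_j$ with the same value at $a$ is at most
$$\frac{N_j^2}2\cdot\frac n{2^m}\le\frac{nN_j}{2^{e+1}}\le\frac{\eta N_j}4.$$
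The number of distinct values is at least $N_j$ minus the number of such pairs. We can therefore choose $a$ with $\#P_j(a)\ge(1-\eta/4)N_j$.

The average of $\pi_m(u,P_j(a)+b)$ over $b$ is $\#P_j(a)/2^m$. Choose $b$ attaining at least this average. For each $y$ with $Ext(u,y)\in P_j(a)+b$, put into $I(u)$ one $x\in P_j$ such that $x(a)+b=Ext(u,y)$. Each $j$ contributes at least one instance and at most $2^d=(L/\gamma)^{O(1)}$ instances. Since $n\le L$, this gives the size bound.

Now suppose that $I(u)\subseteq B$ and $(1+\eta)\#B\le\#P$, and let $j$ be the integer used by the test. We have $N_j\ge(1+\eta)\#B>2^{j-1}$. As $\eta\le1$, this gives $\#B\le(1-\eta/2)N_j$. For the pair $(a,b)$ chosen for this $j$,
$$\pi_m(u,B(a)+b)\ge\frac{(1-\eta/4)N_j}{2^m}\ge\frac{\#B}{2^m}+\frac{\eta N_j}{2^{m+2}}>\frac{\#B}{2^m}+\gamma.$$
So $u$ passes.

If $P=X_n$, then $P_j$ is the set of polynomials of degree less than $j$. Take for $a$ the class of $Y$. The map $x\mapsto x(a)$ then identifies $P_j$ with the subspace of $\mathbb F_{2^m}$ formed by the elements of degree less than $j$. Its $2^e$ cosets partition the field, so a suitable $b$ is found by trying one element of each coset. The required $x$ is read from the first $j$ bits of $Ext(u,y)+b$. □

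The second lemma replaces a long word by many short ones, which keeps the size of $W$ linear in $s$. It is a binary form of the argument of [10,17], and we include the proof.

Let $v$ be the least positive integer with $2^v>s(K+v)$, and put $M=K+v$ and $L=Mv$. By minimality $2^v\le2sM$, and so $v=O(\log(sK))$.

**Lemma A.3.** *From $w\in\{0,1\}^s$ one can compute, in time polynomial in $s$ and $K$, a nonempty set $Z(w)\subseteq\{0,1\}^L$ of size at most $2^v$, so that the following holds. Given $\Lambda\subseteq\{0,1\}^L$ with $\#\Lambda<2^K$, a list containing every $w$ with $Z(w)\subseteq\Lambda$ can be computed in time polynomial in $s$, $K$ and $\#\Lambda$.*

*Proof.* Regard $w$ as an element of $\mathbb F_{2^s}$, and let $w_i$ be the polynomial of degree less than $s$ representing $w^{2^i}$. Identify $\{0,1\}^L$ with $(\mathbb F_{2^v})^M$ and put
$$Z(w)=\{(w_0(y),\dots,w_{M-1}(y))\mid y\in\mathbb F_{2^v}\}.$$

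Let $\Delta=v\,\#\Lambda$, so that $\Delta<2^M$. Writing $t_i$ for the binary digits of $t$, consider
$$Q(U_0,\dots,U_{M-1})=\sum_{t=0}^{\Delta}q_t\prod_{i<M}U_i^{t_i},\qquad q_t\in\mathbb F_2.$$
The condition that $Q$ vanishes on $\Lambda$ is a homogeneous system of $\Delta$ linear equations over $\mathbb F_2$ in $\Delta+1$ unknowns. Compute a nonzero solution, and output the roots in $\mathbb F_{2^s}$ of the nonzero polynomial $\sum_tq_tU^t$.

Suppose that $Z(w)\subseteq\Lambda$. The polynomial $Q(w_0(Y),\dots,w_{M-1}(Y))$ vanishes on $\mathbb F_{2^v}$ and has degree at most $M(s-1)<2^v$. It is therefore zero. Reducing it modulo $E_s$ gives $\sum_tq_tw^t=0$, so $w$ is in the list. □

*Proof of Lemma 2.3.* We begin with an arbitrary $P$. For $z\in\{0,1\}^L$, let $z^{(i)}$ be the word obtained by replacing all but the first $i$ bits of $z$ by zeros. Put
$$W=\bigcup_{z\in Z(w)}\ \bigcup_{i=1}^{L}I(z^{(i)}).$$
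Since $2^v\le2sL$, the size of $W$ is at most $s$ times a polynomial in $L$ and $\rho$. If $s\le2^n$, then $L=O((n+\log\rho)^2)$. If $s>2^n$, then $\#W\le2^n<s$. In both cases $\#W\le s(2n\rho)^{\kappa_0}$ for an absolute constant $\kappa_0$. For $P=X_n$, the set $W$ is computable in polynomial time.

We define a decoder $List_0(n,s,\rho,B)$. If $(1+\eta)\#B>2^n$, it returns the empty list. Otherwise it extends and prunes prefixes, as in [9]. It starts from $\Lambda_0=\{0^L\}$. For $i=1,\dots,L$, it considers each word of $\Lambda_{i-1}$ with both values of the $i$-th bit, and keeps in $\Lambda_i$ the words which pass the test of Lemma A.2. Finally it applies Lemma A.3 to $\Lambda_L$.

By Lemma A.2(i), every $\Lambda_i$ has polynomial size and fewer than $2^K$ elements, so the decoder runs in polynomial time. Suppose that $W\subseteq B$ and $(1+\eta)\#B\le\#P$. For $z\in Z(w)$, every $z^{(i)}$ with $i\ge1$ passes the test, and by induction $z^{(i)}\in\Lambda_i$. Thus $Z(w)\subseteq\Lambda_L$, and $w$ is output.

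It remains to make the size linear in $\rho$ when $P=X_n$. If $2\rho>2^n$, take $W=X_n$, for which the implication of the lemma is vacuous, and let $List=List_0$. Otherwise we use two-point sampling [6]. Let $J$ consist of the first $2\rho$ elements of $\mathbb F_{2^n}$, which include 0 and 1. Put
$$B'=\{(a,b)\in(\mathbb F_{2^n})^2\mid a+bt\in B\text{ for all }t\in J\}\subseteq X_{2n}.$$
This set contains $(x,0)$ for $x\in B$. It is computable in polynomial time, because $(a,b)$ is determined by the two elements $a$ and $a+b$ of $B$. Define
$$List(n,s,\rho,B)=List_0(n,s,\rho,B)\cup List_0(2n,s,1,B').$$

Let $W'$ be the set constructed above for $w$, with $2n$, $1$, $X_{2n}$ in place of $n$, $\rho$, $P$. Take
$$W=\{a+bt\mid(a,b)\in W',\ t\in J\}.$$
Then $\#W\le2\rho s(4n)^{\kappa_0}$, and $W\subseteq B$ implies $W'\subseteq B'$.

Suppose also that $(1+\eta)\#B\le2^n$. The density $\tau$ of $X_n\setminus B$ then satisfies $\tau\ge\eta(1-\tau)$. For uniform $(a,b)$, the $2\rho$ points $a+bt$ are uniform and pairwise independent. By Chebyshev's inequality, they all lie in $B$ with probability at most $(1-\tau)/(2\rho\tau)\le1/2$. Hence $2\,\#B'\le2^{2n}$, and $w\in List_0(2n,s,1,B')$. The lemma follows with $\kappa=2\kappa_0+1$. □

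## APPENDIX B. PROOF OF THE OCCAM'S RAZOR THEOREM

We prove Theorem 2.2. For a concept $c$, take the set $W$ of Lemma 2.3 with $w=c$, $P=P(c)$ and $\rho=3|c|^k$. Let $\mathcal T(c)$ be this set labelled by $c$. Since $|c|\ge\max(n,2)$, we have $\#\mathcal T(c)\le|c|^r$ for a constant $r$ depending only on $k$. Part (iii) follows from the last sentence of the lemma.

For a sample $S$, let $B_j$ be the set of instances occurring at least $j$ times in $S$. Let $Cand(S,s)$ be the set of concepts of $C$ over $X_n$ which belong to $List(n,s,3s^k,B_j)$ for some $j\ge1$ with $B_j\neq\emptyset$. It is computable in time polynomial in $n$, $s$ and $\#S$, and it does not depend on $P$.

**Lemma B.1.** *If $f_{\min}(S,c)\ge(1+|c|^{-k}/3)/\#P(c)$, then $c\in Cand(S,|c|)$.*

*Proof.* Let $j=f_{\min}(S,c)\,\#S$ be the least multiplicity of a useful example. Then $W\subseteq B_j$ and $\#B_j\le\#S/j=1/f_{\min}(S,c)$. Hence $(1+1/\rho)\#B_j\le\#P(c)$, and Lemma 2.3 applies. □

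The algorithm $\mathcal B$ computes $Cand(S,s)$ for $s=1,2,\dots$ and returns the first concept consistent with $S$. Under the hypothesis of (i), it stops with $s\le|c|$ by Lemma B.1. This proves (i).

The learning algorithm keeps two independent sequences of examples, and extends each of them only when needed.

```
Learning Algorithm A
input: ε, δ, l
begin
   for i = 1, 2, ...
      S_i := the first 2^i examples of the first sequence
      H_i := the union of the sets Cand(S_i, s) for 1 ≤ s ≤ l
      m_i := ⌈(1/ε) ln(2^(i+1) (#H_i + 1)/δ)⌉
      V_i := the first m_i examples of the second sequence
      if some h in H_i is consistent with V_i then output h and halt
   endfor
end
```

Every output belongs to $C$ and has length at most $l$. Condition on the whole first sequence, which determines all the sets $H_i$. The probability that some $h\in H_i$ with $error(h)>\epsilon$ is consistent with $V_i$ is at most $\#H_i\exp(-\epsilon m_i)\le\delta/2^{i+1}$. Summing over $i$, the algorithm outputs such a hypothesis with probability at most $\delta/2$.

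Put $\mu=D_{\min}(c)$, and let $i_0$ be the least integer such that
$$2^{i_0}\ge\frac{18}{\theta^2\mu}\ln\frac{2l^r}\delta.$$
By the Chernoff bound, a given useful example has frequency below $(1-\theta/3)\mu$ in $S_{i_0}$ with probability at most $\exp(-\theta^2\mu2^{i_0}/18)\le\delta/(2l^r)$. So, with probability at least $1-\delta/2$,
$$f_{\min}(S_{i_0},c)\,\#P(c)\ge(1-\theta/3)(1+\theta)\ge1+\theta/3\ge1+|c|^{-k}/3.$$
In that case $c\in H_{i_0}$ by Lemma B.1, and the algorithm stops at stage $i_0$ at the latest.

It has then drawn at most $2^{i_0}+\max_{i\le i_0}m_i$ examples. We have $\#H_i\le(l2^i)^{O(1)}$. Since $1/\theta\le l^k$, we also have $i_0=O(\log(l/(\delta\mu)))$. This gives the stated number of examples. The running time is polynomial in $l$, $2^{i_0}$ and $1/\epsilon$, which completes the proof of (ii). □

## APPENDIX C. PROOF OF THE CHARACTERIZATION

We prove Theorem 2.5. The implication (c) ⇒ (d) is immediate. All polynomial bounds are taken nondecreasing.

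**(a) ⇒ (b).** We run the learner on a distribution supported by the sample, as in [4,7,18]. Keep the teacher and take $k=0$. Given a table $S\supseteq\mathcal T(c)$, let $D$ give weight $2^{-n}$ to each instance of $S$ except the first, which receives all the remaining weight. This distribution is easy to sample, and $D_{\min}(c)\ge2^{-n}$.

Dovetail the runs $\mathcal A(2^{-n-1},1/4,l)$ for $l=1,2,\dots$, and return the first output which is a concept of $C$ consistent with $S$. With probability at least $1/2$, the run with $l=|c|$ stops in time polynomial in $2^n$ and $|c|$, with a hypothesis of error less than $2^{-n}$. Such a hypothesis is consistent with $S$.

**(b) ⇒ (c).** Let $F$ be a table algorithm for a teacher $\mathcal T_0$, with parameters $k$ and $p$. Let $\mathcal T_1$ be the teacher of Appendix B for this $k$ and the full pool, and put $\mathcal T(c)=\mathcal T_0(c)\cup\mathcal T_1(c)$. This teacher is computable in polynomial time if $\mathcal T_0$ is.

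```
Randomized Occam Algorithm for C, T
input: δ, S
begin
   S' := S without repetitions
   start ⌈log(2/δ)⌉ independent runs of F on S'
   for s = 1, 2, ...
      compute Cand(S, s), and advance each run of F by one step
      if a concept of C consistent with S lies in Cand(S, s)
         or has been output by a run, then output it and halt
   endfor
end
```

A concept returned in round $s$ has length at most $s$. The first $s$ rounds take time polynomial in $s$, $n$, $\#S$ and $\log(2/\delta)$. It therefore suffices to bound the number of rounds.

Let $S\supseteq\mathcal T(c)$, put $\eta=|c|^{-k}$, and let $j$ be the least multiplicity in $S$ of an example of $\mathcal T(c)$. The set $B_j$ contains the instances of $\mathcal T_1(c)$, and
$$\#B_j\le1/f_{\min}(S,c)\le\#S.$$
There are two cases.

- If $(1+\eta)\#B_j\le2^n$, then $c\in Cand(S,|c|)$ by Lemma 2.3, and there are at most $|c|$ rounds.
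- Otherwise $\#S'\ge\#B_j>2^n/(1+\eta)\ge(1-\eta)2^n$, so $S'$ is a $k$-table containing $\mathcal T_0(c)$. Moreover $2^n<2\,\#B_j\le2/f_{\min}(S,c)$. With probability at least $1-\delta$, one of the runs of $F$ succeeds within $p(2/f_{\min}(S,c),|c|)$ rounds.

In both cases the number of rounds is at most $a(|c|/f_{\min}(S,c))^b$ for suitable constants $a$ and $b$. This gives the size bound with $\alpha=0$. It also gives the time bound, since $1/f_{\min}(S,c)\le\#S$. If $F$ is deterministic, one run suffices and the algorithm is deterministic.

**(d) ⇒ (a).** This is the argument of [7, Appendix A], adapted to a randomized algorithm. It keeps the teacher.

At stage $i=1,2,\dots$, draw a fresh sample $S$ of size $2^i$. Run the Occam algorithm on $S$ with confidence parameter $\delta/8$, for the time allowed for a target of length $l$. If it returns a concept $h\in C$ over $X_n$, draw $\lceil(32/\epsilon)\ln(2^{i+3}/\delta)\rceil$ fresh examples. Output $h$ and stop if it misclassifies at most a fraction $3\epsilon/4$ of them.

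Call a test wrong if it accepts a hypothesis of error greater than $\epsilon$, or rejects one of error at most $\epsilon/2$. By the Chernoff bounds, the test of stage $i$ is wrong with probability at most $\delta/2^{i+3}$. So some test is wrong with probability at most $\delta/8$.

Put $\mu=D_{\min}(c)$ and $z(N)=a(2l/\mu)^bN^\alpha$. Let $N\ge2$ be the least power of two such that
$$l^r\exp(-\mu N/8)\le\delta/8\qquad\text{and}\qquad2^{z(N)+1}\exp(-\epsilon N/2)\le\delta/8.$$
Since $\alpha<1$, the number $N$ is polynomial in $l$, $1/\mu$, $1/\epsilon$ and $\log(2/\delta)$.

Consider the stage with $\#S=N$. By the first inequality and the Chernoff bound, $f_{\min}(S,c)\ge\mu/2$ except with probability $\delta/8$. When this holds, the Occam algorithm returns a consistent concept of length at most $z(N)$, except with probability $\delta/8$. By the second inequality, every consistent concept of length at most $z(N)$ has error at most $\epsilon/2$, except with probability $\delta/8$.

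Hence, with probability at least $1-\delta/2$, the learner stops at this stage or earlier, with a hypothesis of error at most $\epsilon$. Its running time is then polynomial in the parameters of Definition 1.1. □
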